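\documentclass{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\EE}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\dee}{\mathrm{d}}
\newcommand{\PP}{\mathsf{P}}

\title{Minimax Rates for Testing Separability in Stationary Gaussian Functional Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well separability of the lag-one autoregressive kernel of a stationary Gaussian functional time series can be tested, in the framework of Cui, Dette and Zhou (2026). The kernel is defined from $p\asymp n^\gamma$ scaled basis coefficients. Their spectral density is bounded above and below, and their autocovariances are of order $|j|^{-\tau}$ in operator norm. For $\tau\ge3/2$ and $0<\gamma<1$, the minimax separation rate in prediction distance is, up to constants,
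$$\max_{k\ge1}\Big(\frac{p^{k-1/2}}{n^k}\Big)^{\frac{k(\tau-1)+1}{k(2\tau-1)+1}}.$$
It is of order $p^{1/4}n^{-1/2}$ if and only if $\gamma\le1-1/(8\tau-5)$. Beyond this point there are infinitely many phase transitions, which accumulate at $\gamma=1$. For $\gamma>1$ the separation cannot tend to zero. We also find the minimax rate for estimating one off-diagonal basis coefficient of the kernel. The lower bounds hold for every $\tau>1$.
\end{abstract}

\section{Introduction}

Autoregressive representations are a standard tool for describing dependence in a sequence of random curves; see \citet{Bosq}. Their coefficients are kernels $\psi_j(u,v)$, and it is natural to ask whether these have a simpler structure. The simplest nontrivial structure is separability, $\psi_j(u,v)=g(u)h(v)$, under which a past curve enters the forecast through a single number. \citet{CDZ} proposed a bootstrap test of this hypothesis without assuming a finite autoregressive order. They define the kernels from the first $p$ basis coefficients of $n$ curves, and they assume that the autocovariances of these coefficients decay like $|j|^{-\tau}$. Their bootstrap theory takes $\tau>5$ and $p$ at most about $n^{2/17}$, and their power results concern fixed alternatives.

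Existing optimality results address other settings. For fixed dimension, inference from long autoregressions goes back to \citet{Berk} and \citet{LR}. \citet{HMV} obtained minimax tests in the functional linear model with independent data, and \citet{MR} studied minimax prediction in the functional autoregressive model. \citet{LSP} showed that Gaussian conditional independence given an unrestricted functional covariate cannot be tested. \citet{KV} gave upper and lower bounds for estimating explained variance from independent data of dimension larger than the sample size.

These results do not say which departures from separability can be detected, or how large $p$ may be. This paper answers both questions for Gaussian processes with $\tau\ge3/2$ and $p\asymp n^\gamma$, $\gamma\ne1$. For $\gamma<1$ the upper and lower bounds agree up to constants. Already in a first order autoregression a separation of order $p^{1/4}n^{-1/2}$ is needed. We show that the unknown kernels at all other lags cost nothing more as long as $\gamma\le1-1/(8\tau-5)$. For larger $\gamma$ they determine the rate, whose exponent is piecewise linear in $\gamma$ with infinitely many pieces.

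The key observation is that a lag-one coefficient can be produced by a chain of $k$ weak correlations that goes into the remote past and returns to lag one. If the chain reaches lags of order $b$, the decay assumption lets it contribute $b^{-k(\tau-1)-1}$. Each of its $k-1$ intermediate directions can be hidden among $pb$ lagged variables, which multiplies the noise level by $(pb/n)^{1/2}$. Balancing these quantities gives the $k$th term of the rate. For $k=2$ this resembles the elbow for quadratic functionals \citep{BR}.

The main difficulty is the lower bound for general $k$, because parts of the chain may be detectable even when the whole is not. We use a prior under which the hidden directions have a truncated Gaussian posterior, and we apply the second moment method \citep{IS} conditionally on all but the last block of coordinates. A low-rank perturbation of a precision matrix with a conditionally Gaussian posterior also appears in the lower bound of \citet{Lu} for linear regression. For the upper bound we estimate the terms of the prediction series of \citet{WM}. The use of a pilot estimator with truncated multilinear corrections follows \citet{RLTV}, and unbiased estimation of such products of covariances is central in \citet{KV}.

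Section~\ref{s2} describes the model. Section~\ref{s3} formulates the testing problem and constructs the test, and Section~\ref{s4} states the main results. Proofs and auxiliary results are in the appendices.

\section{Autoregressive kernels of functional time series}\label{s2}

\textbf{Convention}: We write $|\cdot|$ for the Euclidean norm. For matrices, $\|\cdot\|$, $|\cdot|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms, and $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values. For a matrix function $H(z)=\sum_j[H]_jz^j$ of $z=e^{\mathrm i\lambda}$, put $\|H\|_\infty=\sup_z\|H(z)\|$ and $\PP H=\sum_{j\ge1}[H]_jz^j$. The symbol $\oint$ denotes the average over the unit circle. Constants $c,C>0$ may change between lines and do not depend on $n$ or on the process. All statements are for sufficiently large $n$.

Let $\{\alpha_l\}_{l\ge1}$ be an orthonormal basis of $\mathcal L^2([0,1])$ with $\alpha_1\equiv1$. Let $f_l>0$ be given scales with $\sum_lf_l<\infty$. We observe $Y_1,\ldots,Y_n$ from a centered stationary Gaussian process
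$$Y_i=\sum_{l\ge1}x_{i,l}f_l\alpha_l .$$
Let $p\asymp n^\gamma$ with $\gamma>0$, and let $Y_i^{(p)}$ be the sum of the first $p$ terms. Put $\bm x_i=(x_{i,1},\ldots,x_{i,p})^\top$, $\Gamma(j)=\EE[\bm x_i\bm x_{i-j}^\top]$ and $F(z)=\sum_j\Gamma(j)z^j$. Fix $\tau>1$, $M>0$ and $\kappa>1$.

\begin{assumption}\label{a1}
$\|\Gamma(j)\|\le M|j|^{-\tau}$ for all $j\ne0$.
\end{assumption}
\begin{assumption}\label{a2}
$\kappa^{-1}I\le F(z)\le\kappa I$ for all $|z|=1$.
\end{assumption}

Let $\mathcal P$ be the class of these processes and $\mathcal F$ the set of their spectral densities $F$. Up to the values of the constants, these are Assumptions 4.1 and 4.2 of \citet{CDZ} in the Gaussian case. There $f_l$ is the exact standard deviation of the $l$th coefficient. Here it is correct up to a factor $\sqrt\kappa$, which does not affect the kernels.

Let $\sum_{j\ge1}\Phi_j\bm x_{i-j}$ be the best linear predictor of $\bm x_i$ from its infinite past, and let $\Sigma$ be the error covariance. The function $A(z)=I-\sum_{j\ge1}\Phi_jz^j$ is the unique square integrable function of this form that solves the Yule--Walker equations $\PP(AF)=0$. With $D_f=\operatorname{diag}(f_1,\ldots,f_p)$, the lag-one kernel is
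$$\psi_1(u,v)=\sum_{l,l'=1}^p\psi_{1,ll'}\alpha_l(u)\alpha_{l'}(v),\qquad(\psi_{1,ll'})=D_f\Phi_1D_f^{-1}.$$

\section{A higher order test for separability}\label{s3}

\subsection{Null hypothesis and minimax risk}

We consider
$$H_0^{\rm sep}:\quad\psi_1(u,v)=g(u)h(v)\ \text{ for some }g,h\in\mathcal L^2([0,1]).$$
\citet{CDZ} also require $g$ and $h$ to have nonzero integrals. Our results hold for either version, because the null kernel in our lower bounds is a nonzero constant.

We measure a deviation by the smallest change in the forecast caused by substituting a separable kernel:
$$D^2=\inf_{g,h}\ \EE\int_0^1\Big(\int_0^1\{\psi_1(u,v)-g(u)h(v)\}Y_0^{(p)}(v)\,\dee v\Big)^2\dee u .$$
This equals the minimum of $|(D_f\Phi_1-B)\Gamma(0)^{1/2}|_F^2$ over matrices $B$ of rank at most one. Hence
\begin{equation}\label{dist}
\kappa^{-1}D_0^2\le D^2\le\kappa D_0^2,\qquad D_0^2:=\sum_{i\ge2}\sigma_i^2(D_f\Phi_1).
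\end{equation}
The minimax risks for testing, and for estimating one coefficient, are
\begin{align*}
\mathcal R_n(\delta)&=\inf_{\chi}\Big\{\sup_{\mathcal P:\,D=0}\EE\chi+\sup_{\mathcal P:\,D\ge\delta}\EE(1-\chi)\Big\},\\
\mathcal R_n'(\delta)&=\inf_{\widehat\psi}\sup_{\mathcal P}\Pr\big(|\widehat\psi-\psi_{1,12}|\ge\delta\big),
\end{align*}
where $\chi$ and $\widehat\psi$ range over all tests and estimators based on $Y_1,\ldots,Y_n$.

We treat the two problems together, with $s=1/2$ for testing and $s=0$ for estimation. Put $m=n/p$ and
\begin{equation}\label{rate}
b_k=\Big(\frac{n^k}{p^{k-1+s}}\Big)^{\frac1{k(2\tau-1)+1}},\qquad\rho_{n,k}=b_k^{-k(\tau-1)-1}.
\end{equation}
These definitions give
\begin{equation}\label{balance}
\rho_{n,1}=p^{s/2}n^{-1/2},\qquad\rho_{n,k}=\rho_{n,1}(b_k/m)^{(k-1)/2}.
\end{equation}
For $\gamma<1$ let $\rho_n=\rho_n(s)=\max_{k\ge1}\rho_{n,k}$. The maximum is attained at an index that is bounded in $n$.

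\subsection{Estimation of the coefficient kernel}

For matrix functions $H_1,\ldots,H_k$ of compatible sizes define
\begin{equation}\label{Lam}
\Lambda_k(H_1,\ldots,H_k)=\big[\PP(\cdots\PP(\PP(H_1)H_2)\cdots H_k)\big]_1=\sum[H_1]_{j_1}\cdots[H_k]_{j_k}.
\end{equation}
The sum is over $j_1+\cdots+j_k=1$ with all partial sums positive. Since $\PP$ is a contraction on square integrable row functions,
\begin{equation}\label{Lamb}
\|\Lambda_k(H_1,\ldots,H_k)\|\le\prod_i\|H_i\|_\infty .
\end{equation}
For $\|H\|_\infty\le1/2$ put $\Lambda(H)=\sum_{k\ge1}\Lambda_k(H,\ldots,H)$. The following lemma is a prewhitened form of the Wiener--Masani series.

\begin{lemma}\label{WMlem}
Let $F,F_0\in\mathcal F$. Let $A_0,\Sigma_0,\Phi_1^0$ belong to $F_0$, and put $W=\Sigma_0^{-1/2}A_0$. If $H^\circ=I-WFW^*$ satisfies $\|H^\circ\|_\infty\le1/2$, then
$$\Phi_1=\Phi_1^0-\Sigma_0^{1/2}\Lambda(H^\circ)\Sigma_0^{-1/2}.$$
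In particular, $\Phi_1=-\Lambda(I-F)$ if $\|I-F\|_\infty\le1/2$.
\end{lemma}

Let $\gamma<1$. We split a function $H$ into pieces $H^{[\ell]}$ with $\ell\in\{m,2m,4m,\ldots\}$. The piece $H^{[m]}$ contains the lags $|j|\le m$. For $\ell>m$, the piece $H^{[\ell]}$ contains the lags $\ell/2<|j|\le\ell$. For a tuple $\bm\ell=(\ell_1,\ldots,\ell_k)$, let $r(\bm\ell)$ be the number of entries larger than $m$, and set
$$\mathsf b(\bm\ell)=\frac1{\ell_{\max}}\prod_{i:\,\ell_i>m}\ell_i^{1-\tau},\qquad\mathsf v(\bm\ell)=\rho_{n,1}\Big(\frac m{\ell_{\max}}\prod_{i=1}^k\frac{\ell_i}m\Big)^{1/2}.$$
These quantities will bound the cost of omitting and of estimating the corresponding term. We \emph{retain} $\bm\ell$ if either $r(\bm\ell)\le1$ and $\ell_{\max}\le2km$, or $r(\bm\ell)\ge2$ and $\mathsf v(\bm\ell)\le\mathsf b(\bm\ell)$. Since $\mathsf v\ge n^{-1/2}$ and $\mathsf b\le1/\ell_{\max}$, retained tuples have $\ell_{\max}\le\max(2km,\sqrt n)=o(n)$.

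The estimator is computed as follows. Throughout, $\widehat\Gamma(j)$ denotes an unbiased sample autocovariance.
\begin{enumerate}
\item Put $k_0=\lceil4/(1-\gamma)\rceil$. Cut the sample into $4k_0+1$ segments of length $n_0=\lfloor n/(4k_0+1)\rfloor$ and discard every second one. Number the others $0,\ldots,2k_0$.
\item From segment $0$ compute $\widetilde F=\sum_{|j|\le m^{1/4}}\widehat\Gamma(j)z^j$. Choose $F_0$ from a countable dense subset of $\mathcal F$ so as to minimize $\|F_0-\widetilde F\|_\infty$ to within $1/n$. Compute $W$ as in Lemma~\ref{WMlem}, and let $\overline W$ be its truncation to lags at most $n_0/2$.
\item In segment $i\ge1$, apply the filter $\overline W$ and keep the last $\lfloor n_0/2\rfloor$ values. Let $\widehat H_i$ have coefficients $\bm 1\{j=0\}I-\widehat\Gamma(j)$, computed from these values.
\item Put
\begin{equation}\label{est}
\widehat\Phi=\Phi_1^0-\Sigma_0^{1/2}\sum_{k=1}^{k_0}\ \sum_{\bm\ell\ \rm retained}\Lambda_k\big(\widehat H_1^{[\ell_1]},\ldots,\widehat H_k^{[\ell_k]}\big)\,\Sigma_0^{-1/2}.
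\end{equation}
Define $\widehat\Phi'$ in the same way from segments $k_0+1,\ldots,2k_0$.
\end{enumerate}

\subsection{The decision rule}

With $s=1/2$, we reject $H_0^{\rm sep}$ if
\begin{equation}\label{test}
T:=\sum_{i\ge2}\sigma_i\big(D_f\widehat\Phi\,\widehat\Phi'^\top D_f\big)>C_1\rho_n^2 .
\end{equation}
With $s=0$, we estimate $\psi_{1,12}$ by $f_1\widehat\Phi_{12}/f_2$.

\section{Main results}\label{s4}

\subsection{Lower and upper bounds}

\begin{theorem}\label{lower}
Let $\tau>1$ and $\beta\in(0,1)$. There is $c>0$ such that the following holds.\\
(a) If $\gamma<1$, then
$$\liminf_{n\to\infty}\mathcal R_n\big(c\rho_n(1/2)\big)\ge1-\beta,\qquad\liminf_{n\to\infty}\mathcal R_n'\big(c\rho_n(0)\big)\ge(1-\beta)/2 .$$
(b) If $\gamma>1$, then $\liminf\mathcal R_n(c)\ge1-\beta$ and $\liminf\mathcal R_n'(c)\ge(1-\beta)/2$.
\end{theorem}

\begin{theorem}\label{upper}
Let $\tau\ge3/2$, $\gamma<1$ and $\beta\in(0,1)$. There is $C$ such that
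$$\limsup_{n\to\infty}\mathcal R_n\big(C\rho_n(1/2)\big)\le\beta,\qquad\limsup_{n\to\infty}\mathcal R_n'\big(C\rho_n(0)\big)\le\beta .$$
These bounds are attained by the procedures of Section~\ref{s3}, for a suitable constant $C_1$.
\end{theorem}

Thus, for $\tau\ge3/2$ and $\gamma<1$, the minimax rates are $\rho_n(1/2)$ and $\rho_n(0)$. The test \eqref{test} uses $\tau$, $M$ and $\kappa$, and its critical value is conservative. Its purpose is to show that the lower bound is sharp. We do not settle the case $\gamma=1$, or the upper bound for $1<\tau<3/2$.

\subsection{Phase transitions}

For $\gamma<1$ we have $\rho_{n,k}\asymp n^{-e_k}$, where
$$e_k=\frac{k(\tau-1)+1}{k(2\tau-1)+1}\,\{k(1-\gamma)+(1-s)\gamma\}.$$
Put $y_k=k(2\tau-1)+1$. Up to a term not depending on $k$,
$$(2\tau-1)^2e_k=(\tau-1)(1-\gamma)y_k+\tau\{(2\tau-1)(1-s)\gamma-(1-\gamma)\}/y_k .$$
It follows that
\begin{equation}\label{elbow}
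e_{k+1}<e_k\iff\frac{(1-s)\gamma}{1-\gamma}>t_k:=1+\frac{\tau-1}\tau\,k\,\{(2\tau-1)(k+1)+2\}.
\end{equation}
The sequence $t_k$ increases to infinity, so every $k$ determines the rate on an interval of values of $\gamma$. For example, when $\tau=2$ the first three testing exponents are
$$\begin{array}{c|ccc}
\gamma&(0,\frac{10}{11}]&[\frac{10}{11},\frac{24}{25}]&[\frac{24}{25},\frac{44}{45}]\\[3pt]\hline
\min_ke_k&\frac12-\frac\gamma4&\frac67-\frac{9\gamma}{14}&\frac65-\gamma
\end{array}$$

Let $\tau\ge3/2$ and $\gamma<1$. Since $t_1=4\tau-3$, separability can be tested at the rate $p^{1/4}n^{-1/2}$ exactly when $\gamma\le1-1/(8\tau-5)$. Likewise, $\psi_{1,12}$ can be estimated at the rate $n^{-1/2}$ exactly when $\gamma\le1-1/(4\tau-2)$. As $\gamma\uparrow1$, the testing exponent tends to $(\tau-1)/(4\tau-2)>0$. By Theorem~\ref{lower}(b), it then jumps to zero.

The statistics of \citet{CDZ} use $\mathcal L^2([0,1]^2)$-distances between kernels, and their scales satisfy $f_l\asymp l^{-a}$ with $a>1$. The corresponding limit on $p$ is as follows.

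\begin{corollary}\label{cor}
Let $\tau\ge3/2$, $\gamma<1$ and $f_l\asymp l^{-a}$ with $a>1$. Replace $D$ by the $\mathcal L^2$-distance from $\psi_1$ to the separable kernels. If $\gamma<2/(4a+1)$, the minimax separation rate is $p^{a+1/4}n^{-1/2}$. Otherwise the separation cannot tend to zero.
\end{corollary}

\appendix

\section{Technical proofs of main results}

\noindent\textbf{Proof of Lemma~\ref{WMlem}}. The map $G\mapsto\PP(GH^\circ)$ has norm at most $1/2$ on square integrable functions. Hence $G=I+\PP(GH^\circ)$ has a solution given by the Neumann series. It satisfies $[G]_1=\Lambda(H^\circ)$ and $\PP\{G(I-H^\circ)\}=0$.

By Lemma~\ref{decay}, $WF_0W^*=I$, so $WF=(I-H^\circ)WF_0$. Therefore $GWF=\{G(I-H^\circ)\}\{WF_0\}$, and neither factor has positive frequencies. The function $\Sigma_0^{1/2}GW$ thus solves the Yule--Walker equations. It has no negative frequencies and has constant term $I$, so it equals $A$. Comparing the coefficients of $z$ gives the formula. The last claim is the case $F_0=I$. \hfill$\square$

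\subsection{Proof of Theorem~\ref{lower}}

Fix $s\in\{0,1/2\}$. If $\gamma<1$, let $k$ be the smallest minimizer of $e_k$. The case $k=1$ is treated at the end. For $k\ge2$ put $b=\lceil b_k\rceil$. Then $\rho_{n,k}/\rho_{n,1}\to\infty$, so $b/m\to\infty$ by \eqref{balance}. Also $\rho_{n,k}\ge n^{-1/2}$ gives $b\le\sqrt n$, and \eqref{elbow} gives $\gamma>1/2$. If $\gamma>1$, choose $k\ge2$ so large that $b_k\to0$, and put $b=1$. In both cases
\begin{equation}\label{regime}
b_k\le b\le\sqrt n,\qquad b/p\to0,\qquad\delta_n:=\sqrt{n/(bp)}\to0,
\end{equation}
and it suffices to prove the lower bounds at separation $cb^{-k(\tau-1)-1}$.

\medskip\noindent\textit{The construction.} We use blocks of coordinates numbered $0,\ldots,k$. Block $0$ has dimension one, and blocks $1,\ldots,k-1$ have dimension $q=\lfloor(p-2)/k\rfloor$.

For testing, block $0$ is coordinate $2$ and block $k$ has dimension $q$. Coordinate $1$ is an independent AR(1) process with unit variance and a fixed coefficient $\theta_0>0$, small enough for Assumptions \ref{a1} and \ref{a2}. For estimation, block $0$ is coordinate $1$ and block $k$ is coordinate $2$. All unused coordinates are independent standard Gaussian white noise. The coordinates outside the blocks have a fixed law and are suppressed below.

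Divide $[0,\pi/2]$ into $b$ equal intervals. Extend each by the symmetries $\lambda\mapsto-\lambda$ and $\lambda\mapsto\lambda+\pi$ to obtain $b$ \emph{bins} of frequencies. Fix a smooth, even, $1$-periodic function $\varphi\not\equiv0$ with values in $[0,1]$ that vanishes near the integers. Put $\phi(\lambda)=\varphi(2b\lambda/\pi)$.

Let $\omega_0=\omega_k=b^{-1/2}$, and $\omega_r=1$ otherwise. For a small constant $\varepsilon>0$ put
$$a_r=\varepsilon b^{1-\tau}\omega_{r-1}\omega_r\quad(1\le r\le k),\qquad\pi_k=a_1\cdots a_k=\varepsilon^kb^{-k(\tau-1)-1}.$$
In this proof the constants $C$ do not depend on $\varepsilon$. Let $L(\lambda)$ be the lower bidiagonal matrix, indexed by $0,\ldots,k$, with unit diagonal and $L_{r,r-1}=a_r\phi(\lambda)$. Put $J=LL^\top$.

The hidden directions are $\bm u=(\bm u_{r,i})$, with $\bm u_{r,i}\in\mathbb R^q$ for $1\le r<k$ and $1\le i\le b$, together with a unit vector $\bm v$ in block $k$. Set $\bm u_{0,i}=1$ and $\bm u_{k,i}=\bm v$. Let $U_r$ be the matrix with columns $\bm u_{r,1},\ldots,\bm u_{r,b}$. We restrict $\bm u$ to
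$$\mathcal G=\big\{\bm u:\ \big||\bm u_{r,i}|^2-1\big|\le\sqrt\varepsilon\ \text{ and }\ \|U_r\|\le2\ \text{ for all }i\text{ and }1\le r<k\big\}.$$
For $\lambda$ in bin $i$, write $\bm u_r(\lambda)=\bm u_{r,i}$ and $V(\lambda)=\operatorname{diag}(\bm u_0(\lambda),\ldots,\bm u_k(\lambda))$. Let $\{\bm w_t\}$ be the Gaussian process with spectral density
\begin{equation}\label{Fw}
F^w=\{I+V(J^{-1}-I)V^\top\}^{-1}.
\end{equation}
Finally, shift the blocks in time:
$$\bm x_t^{(r)}=\bm w^{(r)}_{t+d_r},\qquad d_0=0,\quad d_1=\cdots=d_{k-1}=\Delta:=2R_0b,\quad d_k=1,$$
where $R_0$ is a fixed integer. The \emph{null process} is obtained by replacing $a_k$ with $0$.

\begin{lemma}\label{member}
For $R_0$ large and then $\varepsilon$ small, the following holds for all $\bm u\in\mathcal G$ and all $\bm v$.\\
(i) The process and the null process belong to $\mathcal P$.\\
(ii) For the null process, $\Phi_1$ vanishes on blocks $0,\ldots,k$.\\
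(iii) Otherwise the $(0,k)$ block of $\Phi_1$ is within $\mu\pi_k/2$ of $(-1)^{k+1}\mu\pi_k\bm v^\top$, where $\mu=\int_0^1\varphi^k>0$.
\end{lemma}

\noindent\textit{Proof}: Put $B=J-I$, which is tridiagonal, and $\Theta=V^\top V-I$, which is diagonal with $\|\Theta\|\le\sqrt\varepsilon$. Multiplying out verifies that
\begin{equation}\label{Q}
F^w=I+VQV^\top,\qquad Q=(I-B\Theta)^{-1}B=B+B\Theta B+\cdots .
\end{equation}

(i) We have $\|F^w-I\|_\infty\le C\varepsilon$, which gives Assumption~\ref{a2}. On each bin, $Q$ is an analytic function of $\phi$ in the disc $|\phi|<2$, and it vanishes at $\phi=0$. On this disc the bound $|B_{rr'}|\le C\varepsilon b^{1-\tau}\omega_r\omega_{r'}$ holds, and by \eqref{Q} it passes to $Q_{rr'}$.

Therefore $Q_{rr'}\bm 1_{{\rm bin}\,i}$ is smooth, has support of measure $O(1/b)$, and has $N$th derivative at most $C_N\varepsilon b^{N+1-\tau}\omega_r\omega_{r'}$. The $(r,r')$ block of $[F^w-I]_j$ equals
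$$U_r\operatorname{diag}_i\big([Q_{rr'}\bm 1_{{\rm bin}\,i}]_j\big)U_{r'}^\top,$$
and $\omega_r\|U_r\|\le2$ for all $0\le r\le k$. Integration by parts gives, for every $N$,
\begin{equation}\label{fast}
\|[F^w-I]_j\|\le C_N\,\varepsilon b^{-\tau}(1+|j|/b)^{-N}.
\end{equation}
The time shifts change this bound by a factor depending only on $R_0$, $N$ and $k$. Taking $N\ge\tau$ and $\varepsilon$ small gives Assumption~\ref{a1}.

(ii) By Lemma~\ref{WMlem}, $\Phi_1=-\Lambda(H)$, where $H_{rr'}=-z^{d_{r'}-d_r}\bm u_rQ_{rr'}\bm u_{r'}^\top$. If $a_k=0$, row and column $k$ of $Q$ vanish. The other blocks of $H$ are $\pi$-periodic and so have only even frequencies. Hence \eqref{Lam} gives $\Lambda(H)=0$.

(iii) Expand the $(0,k)$ block of $\Lambda(H)$ using \eqref{Q}. Each term corresponds to a walk from $0$ to $k$ with $\nu\ge k$ steps in $\{0,\pm1\}$. Each step carries an entry of $B$. Each interior vertex carries either a projection $\PP$ or an entry of $\Theta$. There are at most $6^\nu$ terms with $\nu$ steps.

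Every walk crosses each edge $\{r-1,r\}$. By \eqref{Lamb}, a term is therefore at most $4^\nu\pi_k\varepsilon^{\nu-k}$, times $\sqrt\varepsilon$ for each entry of $\Theta$. So all terms except the one with $\nu=k$ and no $\Theta$ contribute at most $C\sqrt\varepsilon\,\pi_k$, with $C$ independent of $R_0$. The remaining term is
$$(-1)^k\pi_k\,\Lambda_k\big(z^\Delta\phi\bm u_1^\top,\ \phi\bm u_1\bm u_2^\top,\ \ldots,\ z^{1-\Delta}\phi\bm u_{k-1}\bm v^\top\big).$$
The function $\phi^r\bm u_r$ is smooth with derivative at most $Cb$. By Parseval's identity, $(I-\PP)(z^\Delta\phi^r\bm u_r^\top)$ has $L^2$-norm at most $Cb/\Delta\le C/R_0$. By induction, for $r<k$ the $r$th partial product in \eqref{Lam} is within $C(\sqrt\varepsilon+1/R_0)$ of $z^\Delta\phi^r\bm u_r^\top$ in $L^2$. Up to an error of the same order, the value of $\Lambda_k$ is $[z\phi^k\bm v^\top]_1=\mu\bm v^\top$. \hfill$\square$

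\medskip
For testing, let $\bm v$ be uniform on $\{\pm q^{-1/2}\}^q$, and compare the process with the null process. For estimation, compare $\bm v=1$ with $\bm v=-1$.

\begin{lemma}\label{tv}
For $\varepsilon$ small there is a prior for $\bm u$ on $\mathcal G$ such that the two mixture laws of $(Y_1,\ldots,Y_n)$ have total variation distance at most $\beta+o(1)$.
\end{lemma}

\noindent\textit{Proof}: (1) \emph{Reduction to independent observations.} The data are a function of $\bm w_1,\ldots,\bm w_{2n}$. Consider the Gaussian process of period $4n$ with autocovariances $\sum_{l\in\mathbb Z}[F^w]_{j+4nl}$. By \eqref{fast}, the two covariance matrices of the first $2n$ values differ by at most $C_Nn\sqrt p\,(b/n)^N$ in Frobenius norm. This tends to zero for large $N$. By Lemma~\ref{std}(i), we may assume that a full period of the periodic process is observed.

Since $F^w$ is real and even, the orthogonal transform with kernel $\cos+\sin$ turns this period into independent vectors with laws $N(0,F^w(\lambda_t))$, where $\lambda_t=2\pi t/(4n)$. Let $\bm y\in\mathbb R^{4n}$ and the matrices $X_1,\ldots,X_k$ collect their blocks, with one row for each frequency. Let $X_{r,i}$ consist of the rows in bin $i$, of which there are at most $5n/b$. Put $Z=(\bm y,X_1,\ldots,X_{k-1})$.

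From now on, $\phi$ is the diagonal matrix with entries $\phi(\lambda_t)$. Define vectors in $\mathbb R^{4n}$ by
$$\bm h_0=\bm\eta_0=\bm y,\qquad\bm h_r=(X_{r,i}\bm u_{r,i})_{i\le b},\qquad\bm\eta_r=\bm h_r-a_r\phi\bm\eta_{r-1}.$$
At each frequency, $\bm\eta=L^{-1}\bm h$. By \eqref{Fw}, the density of the data with respect to the standard Gaussian law is proportional to $\exp\{\frac12\sum_{r\le k}(|\bm h_r|^2-|\bm\eta_r|^2)\}$.

Put $\bm\zeta=\phi\bm\eta_{k-1}$. Since $|\bm v|=1$, we have $|X_k|_F^2-|\bm h_k|^2+|\bm\eta_k|^2=|X_k-a_k\bm\zeta\bm v^\top|_F^2$. Thus, given $(Z,\bm u,\bm v)$,
\begin{equation}\label{last}
X_k=a_k\bm\zeta\bm v^\top+\Xi,\qquad\Xi\text{ standard Gaussian}.
\end{equation}
The density of $Z$ is $c(\bm u)\exp\{\frac12\sum_{r<k}(|\bm h_r|^2-|\bm\eta_r|^2)\}$. It involves neither $a_k$ nor $\bm v$. The normalizing factor $c(\bm u)$ is positive and continuous on the compact set $\mathcal G$.

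(2) \emph{The prior and the posterior.} Let $\bm u$ be independent of $\bm v$, with density proportional to $\bm 1_{\mathcal G}(\bm u)/c(\bm u)$ with respect to $N(0,I/q)$. The normalizing factor cancels in Bayes' formula. The posterior given $Z$ is therefore proportional to the restriction to $\mathcal G$ of
\begin{equation}\label{post}
\exp\Big\{-\frac q2|\bm u|^2+\frac12\sum_{r<k}(|\bm h_r|^2-|\bm\eta_r|^2)\Big\}\,\dee\bm u ,
\end{equation}
whose exponent is quadratic in $\bm u$.

Let $G_r$ be block diagonal with blocks $X_{r,i}X_{r,i}^\top/q$, and define
$$\mathcal T=\{|\bm y|^2\le Cn,\ \ \|G_r-I\|\le C\delta_n\text{ for }1\le r<k\}.$$
The rows of $X_{r,i}$ are independent with covariances $I+Q_{rr}\bm u_{r,i}\bm u_{r,i}^\top$. So $X_{r,i}$ can be written as a standard Gaussian matrix plus $\bm g\bm u_{r,i}^\top$, where $\bm g$ has independent Gaussian entries of bounded variance. By Lemma~\ref{std}(ii), its singular values lie in $\sqrt q\pm C\sqrt{n/b}$, except with probability $Ce^{-n/(2b)}$. Hence $\Pr(\mathcal T)\to1$ uniformly in $\bm u\in\mathcal G$.

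Fix $Z\in\mathcal T$. The quadratic form $\sum_{r<k}(|\bm h_r|^2-|\bm\eta_r|^2)$ in $(\bm h_0,\ldots,\bm h_{k-1})$ has norm at most $C\varepsilon$. Its blocks involving $\bm h_0$ have norm at most $Ca_1$. Also $\|X_{r,i}\|^2\le2q$ and $a_1\le b^{-1/2}$. So \eqref{post} normalizes to a Gaussian law $\Pi_Z$. Its covariance lies between $(1-C\varepsilon)I/q$ and $(1+C\varepsilon)I/q$, and its mean has norm at most $Ca_1|\bm y|/\sqrt q\le C\delta_n$.

Take $\varepsilon$ with $C\varepsilon<\sqrt\varepsilon/2$. Concentration of Gaussian norms shows that the first condition in $\mathcal G$ holds with $\Pi_Z$-probability tending to one. For the second condition, Anderson's inequality compares the centered part of $U_r$ with a matrix of independent $N(0,2/q)$ entries. The norm of this matrix is at most $\sqrt2+o_\Pr(1)$ because $b/q\to0$. Thus $\Pi_Z(\mathcal G)\to1$ uniformly on $\mathcal T$. We may therefore replace the posterior by $\Pi_Z$, at a cost $o(1)$ in total variation.

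(3) \emph{Loss of information along the chain.} For fixed $Z$ and $\bm u\sim N(0,I/q)$, the vectors $\bm h_r\sim N(0,G_r)$, $1\le r<k$, are independent. Put $E_r=G_r^{-1}-I$, so that $\|E_r\|\le C\delta_n$. The change of variables from $\bm h$ to $\bm\eta$ has unit Jacobian. Under $\Pi_Z$, the density of $(\bm\eta_1,\ldots,\bm\eta_{k-1})$ is therefore proportional to
$$\exp\Big\{-\frac12\sum_{r=1}^{k-1}\Big(|\bm\eta_r|^2+(\bm\eta_r+a_r\phi\bm\eta_{r-1})^\top E_r(\bm\eta_r+a_r\phi\bm\eta_{r-1})\Big)\Big\}.$$
The precision matrix is $I+\mathcal E$, where $\mathcal E$ is block tridiagonal with
$$\|\mathcal E_{rr}\|\le C\delta_n,\qquad\|\mathcal E_{r,r-1}\|\le Ca_r\delta_n .$$
The mean is $-(I+\mathcal E)^{-1}(a_1E_1\phi\bm y,0,\ldots,0)$. In the Neumann series, every term leading from block $1$ to block $k-1$ contains each of $\mathcal E_{21},\ldots,\mathcal E_{k-1,k-2}$. Consequently $\bm\zeta$ is Gaussian with covariance at most $2I$, and its mean satisfies $|\bar{\bm\zeta}|\le Ca_1\cdots a_{k-1}\delta_n^{k-1}\sqrt n$. By \eqref{rate} and \eqref{regime},
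\begin{equation}\label{small}
a_k^2|\bar{\bm\zeta}|^2\le C\pi_k^2\,n\Big(\frac n{bp}\Big)^{k-1}=C\varepsilon^{2k}p^s\Big(\frac{b_k}b\Big)^{k(2\tau-1)+1}\le C\varepsilon^{2k}p^s .
\end{equation}

(4) \emph{The last block.} The law of $Z$ is the same under both mixtures, so it remains to compare the conditional laws of $X_k$.

For $s=0$, by \eqref{last}, these are Gaussian with means $\pm a_k\bar{\bm\zeta}$ and a common covariance at least $I$. Their distance is at most $a_k|\bar{\bm\zeta}|\le C\varepsilon^k$.

For $s=1/2$, the chi-square divergence of the law of \eqref{last} from that of $\Xi$ is
$$\EE\exp\{a_k^2\langle\bm v,\bm v'\rangle\langle\bm\zeta,\bm\zeta'\rangle\}-1,$$
where primes denote independent copies. For $|t|\le1/8$, integrating out $\bm\zeta'$ and then using the Cauchy--Schwarz inequality gives
$$\EE e^{t\langle\bm\zeta,\bm\zeta'\rangle}\le\EE e^{t\langle\bm\zeta,\bar{\bm\zeta}\rangle+t^2|\bm\zeta|^2}\le\exp(C|t||\bar{\bm\zeta}|^2+Ct^2n).$$
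The variable $S=\sqrt q\langle\bm v,\bm v'\rangle$ satisfies $\Pr(|S|>x)\le2e^{-x^2/2}$. Moreover, $a_k^4n/q\le C\delta_n^2$. By \eqref{small}, the divergence is at most $\EE\exp(C\varepsilon^{2k}|S|+C\delta_n^2S^2)-1$. This is below $\beta^2$ for small $\varepsilon$ and large $n$. \hfill$\square$

\medskip\noindent\textit{Conclusion for $k\ge2$.} In the testing problem, Lemma~\ref{member}(ii) shows that the null processes have $\psi_1\equiv\theta_0$. Under the alternatives, the first two rows of $D_f\Phi_1$ have disjoint supports. Their norms are $f_1\theta_0$ and at least $f_2\mu\pi_k/2$. Hence $\sigma_2(D_f\Phi_1)\ge c\pi_k$, and $D\ge c\pi_k$ by \eqref{dist}.

In the estimation problem, $\psi_{1,12}$ has opposite signs under the two mixtures, and its modulus is at least $c\pi_k$. Lemma~\ref{tv} now gives both bounds.

\medskip\noindent\textit{The case $k=1$.} Use the same coordinates and the same choice of $\bm v$. Let $\{y_t\}$ and $\{\bm\xi_t\}$ be independent standard Gaussian white noises. Put
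$$x_t^{(0)}=y_t,\qquad\bm x_{t-1}^{(1)}=\bm\xi_t+a_1y_t\bm v,\qquad a_1=\varepsilon\rho_{n,1},$$
with $a_1=0$ for the null process. This is a first order autoregression in $\mathcal P$, and the $(0,1)$ block of $\Phi_1$ is $a_1\bm v^\top/(1+a_1^2)$. Given $\{y_t\}$, equation \eqref{last} holds with the fixed vector $\bm\zeta=(y_2,\ldots,y_{n+1})^\top$. With probability tending to one, $a_1^2|\bm\zeta|^2\le2\varepsilon^2p^s$.

On this event, for $s=1/2$, the conditional chi-square divergence is at most $\EE e^{C\varepsilon^2|S|}-1$. For $s=0$, the conditional total variation distance is at most $C\varepsilon$. The conclusion follows as before. \hfill$\square$

\subsection{Proof of Theorem~\ref{upper}}

The covariances between different segments have total Frobenius norm at most $C\sqrt p\,n^{1-\tau}\le C\sqrt{p/n}\to0$. By Lemma~\ref{std}(i), we may assume that the segments are independent. This changes all probabilities by $o(1)$, uniformly over $\mathcal P$.

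\begin{proposition}\label{bv}
There is an event determined by segment $0$, whose probability tends to one uniformly over $\mathcal P$, on which the following holds conditionally on that segment. For all unit vectors $\bm w,\bm v\in\mathbb R^p$,
$$\|\EE\widehat\Phi-\Phi_1\|\le C\rho_n,\qquad\operatorname{Var}(\bm w^\top\widehat\Phi\bm v)\le Cp^{-s}\rho_n^2 .$$
\end{proposition}

\noindent\textit{Proof}: (1) \emph{The pilot.} Apply Lemma~\ref{std}(iii) to $\bm w^\top\widehat\Gamma(j)\bm v$, with $\bm w,\bm v$ in a $1/4$-net of the sphere of size at most $9^p$. With probability tending to one, $\|\widehat\Gamma(j)-\Gamma(j)\|\le Cm^{-1/2}$ for all $|j|\le m^{1/4}$. On this event,
$$\|F_0-F\|_\infty\le C(m^{-1/4}+m^{-(\tau-1)/4})\le Cm^{-1/8}.$$
We condition on segment $0$ from now on.

The filtered data have spectral density $I-H$, where $H=I-\overline WF\overline W^*$. Lemma~\ref{decay} and the identity $H^\circ=W(F_0-F)W^*$ give
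\begin{gather*}
\|[H]_j\|\le C(1+|j|)^{-\tau},\qquad\|H-H^\circ\|_\infty\le Cn^{1-\tau}\le Cn^{-1/2},\\
\|H\|_\infty+\|H^\circ\|_\infty\le Cm^{-1/8}.
\end{gather*}
By \eqref{Lamb} and the choice of $k_0$,
\begin{equation}\label{trunc}
\Big\|\Lambda(H^\circ)-\sum_{k\le k_0}\sum_{\bm\ell}\Lambda_k(H^{[\ell_1]},\ldots,H^{[\ell_k]})\Big\|\le Cn^{-1/2}.
\end{equation}

(2) \emph{Omitted terms.} By independence and multilinearity, the retained terms in \eqref{trunc} are estimated without bias. An omitted term with $r(\bm\ell)\le1$ vanishes, because its lags cannot sum to one.

For $r(\bm\ell)\ge2$, use the sum in \eqref{Lam}. Bound the coefficient from a longest piece by $C\ell_{\max}^{-\tau}$. Its lag is determined by the other lags, over which we sum freely. This gives
\begin{equation}\label{bias}
\|\Lambda_k(H^{[\ell_1]},\ldots,H^{[\ell_k]})\|\le C\,\mathsf b(\bm\ell).
\end{equation}

(3) \emph{Retained terms.} Put $N_i=\widehat H_i^{[\ell_i]}-H^{[\ell_i]}$. A quadratic form with matrix $B$ in a centered Gaussian vector with covariance at most $CI$ has variance at most $C|B|_F^2$. Since all retained lags are $o(n)$, it follows that for deterministic matrices $B_j$,
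\begin{equation}\label{lin}
\EE\Big|\sum_j\operatorname{tr}(B_j[N_i]_j)\Big|^2\le\frac Cn\sum_j|B_j|_F^2 .
\end{equation}
Apply this to each coordinate of $\bm gN_i(z)$, for a fixed row $\bm g$ and fixed $z$. Lemma~\ref{std}(iv) and Minkowski's inequality then give $(\EE|\bm gN_i(z)|^4)^{1/4}\le C(\ell_i/m)^{1/2}|\bm g|$.

For a random row function $g$, write $\|g\|_4^4=\EE\oint|g|^4$. If $g$ is independent of segment $i$, Lemma~\ref{std}(v) yields
\begin{equation}\label{step}
\|\PP(gN_i)\|_4\le C(\ell_i/m)^{1/2}\|g\|_4,\qquad\|\PP(gH^{[\ell_i]})\|_4\le C\|g\|_4 .
\end{equation}
The same bounds hold for column functions and for the projection $\PP'$ onto negative frequencies.

The error of a retained term is a sum over nonempty sets $\mathcal S\subset\{1,\ldots,k\}$ of $\Lambda_k(G_1,\ldots,G_k)$. Here $G_i=N_i$ for $i\in\mathcal S$, and $G_i=H^{[\ell_i]}$ otherwise. Define
$$g_0=\bm w^\top,\quad g_i=\PP(g_{i-1}G_i),\qquad g_k'=z^{-1}\bm v,\quad g_{i-1}'=\PP'(G_ig_i').$$
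Since $\oint(\PP g)g'=\oint g(\PP'g')$, for every $i$ we have
$$\bm w^\top\Lambda_k(G_1,\ldots,G_k)\bm v=\oint g_{i-1}G_ig_i' .$$
Choose $i\in\mathcal S$ with the largest $\ell_i$. The functions $g_{i-1}$ and $g_i'$ do not depend on segment $i$. By \eqref{lin}, Parseval's identity and \eqref{step}, the second moment of the last display is at most
$$\frac Cn\,\EE\oint|g_{i-1}|^2|g_i'|^2\le\frac Cn\|g_{i-1}\|_4^2\|g_i'\|_4^2\le\frac Cn\prod_{i'\in\mathcal S\setminus\{i\}}\frac{\ell_{i'}}m\le Cp^{-s}\,\mathsf v(\bm\ell)^2 .$$
So each retained term has standard deviation at most $Cp^{-s/2}\mathsf v(\bm\ell)$.

(4) \emph{Summation.} There are boundedly many retained tuples with $r(\bm\ell)\le1$, and each has $\mathsf v=\rho_{n,1}$. The matrices $\Sigma_0^{\pm1/2}$ are bounded. By Lemma~\ref{WMlem}, \eqref{trunc}, \eqref{bias} and step (3), it therefore suffices to show that for $2\le r\le k\le k_0$,
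\begin{equation}\label{sum}
\sum_{\bm\ell:\,r(\bm\ell)=r}\min\{\mathsf b(\bm\ell),\mathsf v(\bm\ell)\}\le C\rho_{n,r}.
\end{equation}
Fix the positions of the $r$ entries larger than $m$. Write these entries as $2^{-\nu_i}\ell_{\max}$ with integers $\nu_i\ge0$. Put $\nu=\sum_i\nu_i$ and $x=2^{-\nu/(r-1)}\ell_{\max}/b_r$. By \eqref{rate} and \eqref{balance},
$$\mathsf v=\rho_{n,r}\,x^{(r-1)/2},\qquad\mathsf b=\rho_{n,r}\,x^{-r(\tau-1)-1}\,2^{-\tau\nu/(r-1)}.$$
For fixed $(\nu_i)$, the variable $x$ runs through a geometric sequence. The sum of the minima is thus at most a constant times the value at which the two expressions agree. This value is $\rho_{n,r}2^{-\tau\nu/(r(2\tau-1)+1)}$. Summing over $(\nu_i)$ proves \eqref{sum}. \hfill$\square$

\medskip
For $s=0$, Proposition~\ref{bv} and Chebyshev's inequality give the bound for $\mathcal R_n'$.

Now let $s=1/2$, and continue to condition on segment $0$. Put $K=D_f\Phi_1$, $E=D_f\widehat\Phi-K$ and $E'=D_f\widehat\Phi'-K$. The matrices $E$ and $E'$ are independent and identically distributed. Let $M_l$ be the second moment matrix of row $l$ of $E$. It is the sum of a rank-one matrix of norm at most $Cf_l^2\rho_n^2$ and a covariance matrix of norm at most $Cf_l^2\rho_n^2/\sqrt p$. Hence
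\begin{equation}\label{Ml}
|M_l|_F\le Cf_l^2\rho_n^2 .
\end{equation}

Let $\bm h$ be a leading right singular vector of $K$. Put $\bm g=K\bm h$, $P=I-\bm h\bm h^\top$ and $R=KP$. Then $\bm g^\top R=0$ and $|R|_F=D_0$. The matrix in \eqref{test} equals $G+G_{\rm rem}$, where
$$G=(\bm g+E\bm h)(\bm g+E'\bm h)^\top+RR^\top,\qquad G_{\rm rem}=RE'^\top+ER^\top+EPE'^\top .$$
The $(l,l')$ entry of $EPE'^\top$ has second moment $\operatorname{tr}(PM_lPM_{l'})\le|M_l|_F|M_{l'}|_F$. Row $l$ of $ER^\top$ has expected squared norm at most $\|M_l\|D_0^2$. The trace norm of a matrix is at most the sum of the norms of its rows.

Now use \eqref{Ml}, $\sum_lf_l<\infty$ and Markov's inequality. There is $C_1$ such that, with probability at least $1-\beta/2$,
$$|E\bm h|+|E'\bm h|\le C_1\rho_n,\qquad\|G_{\rm rem}\|_1\le C_1(D_0\rho_n+\rho_n^2).$$
We work on this event. The functional $\sum_{i\ge2}\sigma_i$ is the trace-norm distance to the matrices of rank at most one, so it is $1$-Lipschitz in that norm. If $D_0=0$, then $G$ has rank at most one, and $T\le C_1\rho_n^2$.

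Suppose next that $D_0\ge2C_1\rho_n$. If $|\bm g|\le D_0$, then $\|G-KK^\top\|_1\le CD_0\rho_n$. If $|\bm g|>D_0$, put $S=E\bm h\bm g^\top/|\bm g|^2$ and $S'=E'\bm h\bm g^\top/|\bm g|^2$. These matrices have norm at most $1/2$ and satisfy $SR=S'R=0$. Thus $G=(I+S)KK^\top(I+S')^\top$, and $\sigma_i(G)\ge\sigma_i^2(K)/4$ for all $i$. In both cases,
$$T\ge D_0^2/4-CD_0\rho_n .$$
This exceeds $C_1\rho_n^2$ once $D_0/\rho_n$ is larger than a constant. By \eqref{dist}, the proof is complete. \hfill$\square$

\medskip\noindent\textbf{Proof of Corollary~\ref{cor}}. The $\mathcal L^2$-distance is the Frobenius distance from $D_f\Phi_1D_f^{-1}$ to the matrices of rank at most one. It is at most $Cp^aD_0$. Since $2/(4a+1)<1-1/(8\tau-5)$, Theorem~\ref{upper} gives the upper bound.

The construction for $k=1$ is valid for every $\gamma<1$. In it, the first two rows of $D_f\Phi_1D_f^{-1}$ have disjoint supports. Their norms are $\theta_0$ and at least $ca_1|D_f^{-1}\bm v|\ge cp^{a+1/4}n^{-1/2}$. This gives the lower bound $c\min(1,p^{a+1/4}n^{-1/2})$. \hfill$\square$

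\section{Auxiliary lemmas}

We use the operator-valued form of the theorem of \citet{Jaffard}; see \citet[Theorem II.12]{KB}. Let $\mathcal H$ be a Hilbert space and $\tau>1$. If an invertible operator on $\ell^2(\mathbb N;\mathcal H)$ has blocks of norm $O((1+|i-j|)^{-\tau})$, then so does its inverse.

\begin{lemma}\label{decay}
For $F\in\mathcal F$ we have $AFA^*=\Sigma$, $\kappa^{-1}I\le\Sigma\le\kappa I$ and $\|\Phi_j\|\le Cj^{-\tau}$, where $C$ depends only on $\tau$, $M$ and $\kappa$.
\end{lemma}

\noindent\textit{Proof}: The prediction errors are white noise, so $AFA^*=\Sigma$. Hence $\Sigma\ge\kappa^{-1}\oint AA^*\ge\kappa^{-1}I$. Also $\Sigma\le\Gamma(0)\le\kappa I$.

The operator $\mathbf T=(\Gamma(j-i))_{i,j\ge1}$ has spectrum in $[\kappa^{-1},\kappa]$. By the cited theorem, $\|(\mathbf T^{-1})_{ij}\|\le C(1+|i-j|)^{-\tau}$. The constant is uniform in $p$ and $F$. Otherwise, the direct sum of a sequence of such operators with unbounded constants would contradict the same theorem. Finally, $\Phi_j=\sum_{i\ge1}\Gamma(i)(\mathbf T^{-1})_{ij}$, and convolution preserves decay of order $\tau>1$. \hfill$\square$

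\begin{lemma}[Standard inequalities]\label{std}
\ \\
(i) \citep{DMR} If $S_1\ge\lambda I$ with $\lambda>0$, and $S_2$ is positive definite, then the total variation distance between $N(0,S_1)$ and $N(0,S_2)$ is at most $\frac32\lambda^{-1}|S_1-S_2|_F$.\\
(ii) \citep{DS} For $d\le q$, the singular values of a standard Gaussian $d\times q$ matrix lie in $\sqrt q\pm(\sqrt d+t)$ with probability at least $1-2e^{-t^2/2}$.\\
(iii) \citep{RV} For a standard Gaussian vector $\bm\xi$,
$$\Pr(|\bm\xi^\top B\bm\xi-\operatorname{tr}B|>t)\le2\exp\{-c\min(t^2/|B|_F^2,\ t/\|B\|)\}.$$
(iv) \citep{Janson} A polynomial $\xi$ of degree at most two in jointly Gaussian variables satisfies $(\EE|\xi|^4)^{1/4}\le C(\EE|\xi|^2)^{1/2}$.\\
(v) (M. Riesz, Marcinkiewicz--Zygmund; see \citealp{Grafakos}) The projections onto positive and onto negative frequencies are bounded on the $L^4$ space of $\mathbb C^p$-valued functions on the circle, uniformly in $p$.
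\end{lemma}

\begin{thebibliography}{99}
\bibitem[Berk(1974)]{Berk} Berk, K. N. (1974). Consistent autoregressive spectral estimates. \emph{Ann. Statist.} 2, 489--502.
\bibitem[Bickel and Ritov(1988)]{BR} Bickel, P. J. and Y. Ritov (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A} 50, 381--393.
\bibitem[Bosq(2000)]{Bosq} Bosq, D. (2000). \emph{Linear Processes in Function Spaces}. Springer.
\bibitem[Cui et~al.(2026)]{CDZ} Cui, Y., H. Dette and Z. Zhou (2026). Model specification test for stationary functional time series. arXiv:2609.27182.
\bibitem[Davidson and Szarek(2001)]{DS} Davidson, K. R. and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol. I, 317--366.
\bibitem[Devroye et~al.(2018)]{DMR} Devroye, L., A. Mehrabian and T. Reddad (2018). The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.
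\bibitem[Grafakos(2014)]{Grafakos} Grafakos, L. (2014). \emph{Classical Fourier Analysis}, 3rd ed. Springer.
\bibitem[Hilgert et~al.(2013)]{HMV} Hilgert, N., A. Mas and N. Verzelen (2013). Minimax adaptive tests for the functional linear model. \emph{Ann. Statist.} 41, 838--869.
\bibitem[Ingster and Suslina(2003)]{IS} Ingster, Yu. I. and I. A. Suslina (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\bibitem[Jaffard(1990)]{Jaffard} Jaffard, S. (1990). Propri\'et\'es des matrices ``bien localis\'ees'' pr\`es de leur diagonale et quelques applications. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 7, 461--476.
\bibitem[Janson(1997)]{Janson} Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\bibitem[K\"ohldorfer and Balazs(2025)]{KB} K\"ohldorfer, L. and P. Balazs (2025). On the inverse-closedness of operator-valued matrices with polynomial off-diagonal decay. arXiv:2501.09603.
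\bibitem[Kong and Valiant(2018)]{KV} Kong, W. and G. Valiant (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.
\bibitem[Lewis and Reinsel(1985)]{LR} Lewis, R. and G. C. Reinsel (1985). Prediction of multivariate time series by autoregressive model fitting. \emph{J. Multivariate Anal.} 16, 393--411.
\bibitem[Lu(2026)]{Lu} Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.
\bibitem[Lundborg et~al.(2022)]{LSP} Lundborg, A. R., R. D. Shah and J. Peters (2022). Conditional independence testing in Hilbert spaces with applications to functional data analysis. \emph{J. R. Stat. Soc. B} 84, 1821--1850.
\bibitem[Mas and Roche(2026)]{MR} Mas, A. and A. Roche (2026). Minimax prediction in the functional autoregressive model. arXiv:2607.04823.
\bibitem[Robins et~al.(2008)]{RLTV} Robins, J., L. Li, E. Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2, 335--421.
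\bibitem[Rudelson and Vershynin(2013)]{RV} Rudelson, M. and R. Vershynin (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18, no. 82.
\bibitem[Wiener and Masani(1958)]{WM} Wiener, N. and P. Masani (1958). The prediction theory of multivariate stochastic processes, II. \emph{Acta Math.} 99, 93--137.
\end{thebibliography}

\end{document}
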